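# Finding Many Planted Cliques with the Eigenvectors of a Few

Claude

*Autonomous unpublished manuscript*

*A sharp ln² n threshold for spectral clustering in dense random graphs*

## Abstract

When disjoint cliques of well-separated sizes are planted in an Erdős–Rényi random graph, each leading eigenvector of the signed adjacency matrix is close to the indicator of one clique. The rest of the eigenvector is normally thrown away. This paper asks whether the discarded entries contain the other cliques, and shows that they can.

Suppose that the edge probability is fixed and that each of the $n$ vertices joins one of $\lfloor n^\alpha\rfloor$ cliques uniformly at random, where $0<\alpha<1/2$. We prove that exact least-squares ("$k$-means") clustering of the first $d$ eigenvectors recovers every clique when $d$ is slightly above $\gamma(\alpha)\ln^2 n$, and fails when $d$ is slightly below it. The constant $\gamma(\alpha)$ is explicit. A polynomial time variant succeeds with $O(\ln^3 n)$ eigenvectors.

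We also treat a bounded number of cliques, the largest having size $k_1\ge n^{1/2+\varepsilon}$ and a lead of at least $n^\varepsilon$. The first eigenvector alone recovers all of them if their sizes are within $o(\sqrt{k_1/\ln n})$ of $k_1$. All results also hold for planted communities of any fixed density above that of the background.

## Contents

1. Main Results and Algorithms
2. Proof of Theorem 1.1
3. Case with only one eigenvector
4. Conclusion

## 1 Main Results and Algorithms

Fix $0<p<q\le1$. Let $S_1,\dots,S_m$ be disjoint subsets of $\{1,\dots,n\}$ with sizes $k_1\ge\dots\ge k_m$, and let $S_0$ be the set of remaining vertices. Join two vertices with probability $q$ if they lie in the same $S_j$ with $j\ge1$, and with probability $p$ otherwise, all independently. When $q=1$ this is an Erdős–Rényi graph with $m$ planted cliques. We will call the sets $S_1,\dots,S_m$ cliques for every $q$.

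The signed adjacency matrix $B$ has entries $b_{xy}=1-p$ if $x\sim y$ or $x=y$, and $b_{xy}=-p$ otherwise. Its orthonormal eigenvectors $v_1,v_2,\dots$ are listed by decreasing eigenvalue.

Alon, Krivelevich and Sudakov [2] found one planted clique from one eigenvector. Sochinski [14] found $m$ cliques of well-separated sizes from $m$ eigenvectors, by keeping the large entries of $v_a$ as an estimate of $S_a$. The standard spectral methods for $m$ communities also work in $m$ dimensions [7, 10, 12]. Macgregor and Sun [9] use fewer eigenvectors when the edges between clusters follow a special pattern, which our model does not have. Macgregor [8] uses $O(\log m)$ vectors, but each is a random mixture of all $m$ leading eigenvectors.

The pairing of $v_a$ with $S_a$ in [14] suggests a question. **What does the eigenvector of one clique know about the other cliques, and how many eigenvectors are really needed to find them all?**

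Outside $S_a$, the entry $v_a(x)$ is mostly noise, caused by the random number of edges from $x$ to $S_a$. We will show that the average of this noise over another clique $S_j$ is amplified by the factor $k_a/(k_a-k_j)$. All vertices of $S_j$ therefore receive a common random shift, and enough of these shifts identify $S_j$.

**Algorithm 1** Finding $m$ cliques from $d$ eigenvectors

*Require:* The graph, the probability $p$, and the integers $m$ and $d$.

1. Form $B$ and calculate $v_1,\dots,v_d$.
2. Represent each vertex $x$ by the point $(v_1(x),\dots,v_d(x))$.
3. Divide the points into $m$ classes, minimizing the sum of the squared distances from the points to the centroids of their classes.
4. Output: the classes.

For $0<\alpha<1/2$, define
$$\gamma(\alpha)=8\alpha\max_{0\le y\le1}(1+y)^2(1+\alpha-2\alpha y^2).$$
If $\alpha\le1/5$, the maximum is at $y=1$ and $\gamma(\alpha)=32\alpha(1-\alpha)$. Otherwise it is at $y=(\sqrt{5+4/\alpha}-1)/4$.

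**Theorem 1.1** *Fix $0<p<q\le1$, $0<\alpha<1/2$, $0<\eta<1$ and $A>3$. Let each vertex join one of $m=\lfloor n^\alpha\rfloor$ cliques, uniformly and independently, and let $1\le d\le(\ln n)^A$. The following hold with probability tending to 1.*

*(a) If $d\ge(1+\eta)\gamma(\alpha)\ln^2n$, then the planted partition is the unique minimizer in Step 3, so Algorithm 1 finds every clique exactly.*

*(b) If $d\le(1-\eta)\gamma(\alpha)\ln^2n$, then some vertex is strictly closer to the centroid of another clique than to that of its own, so Algorithm 1 fails.*

*(c) If $d\ge C_1\ln^3n$, for a constant $C_1=C_1(p,q,\alpha)$, then every distance within a clique is smaller than every distance between different cliques. Step 3 can then be replaced by single linkage, which runs in polynomial time.*

In this theorem, $v_1,\dots,v_d$ are within $o(1)$ of the normalized indicators of the $d$ largest cliques. The other $m-d$ cliques are recovered entirely from the error terms.

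**Algorithm 2** Finding several cliques from one eigenvector

*Require:* The graph and the probability $p$.

1. Calculate the largest eigenvalue $\lambda_1(B)$ and its eigenvector $v_1$.
2. Sort the entries of $v_1$, and cut the list at every gap longer than $3\sqrt{\ln n}/\lambda_1(B)$.
3. Output: the pieces.

**Theorem 1.2** *Fix $0<p<q\le1$, $m\ge2$ and $\varepsilon>0$. Suppose that $k_1\ge n^{1/2+\varepsilon}$, $k_1-k_2\ge n^\varepsilon$ and $k_m\ge k_1/2$. The following hold with probability tending to 1.*

*(a) If $k_1-k_m=o(\sqrt{k_1/\ln n})$, then Algorithm 2 outputs exactly $S_1,\dots,S_m$, together with $S_0$ if it is nonempty.*

*(b) If $(k_1-k_m)/\sqrt{k_1/\ln n}\to\infty$ and $|S_0|\ge k_1$, then no cut of the sorted list separates $S_m$ from $S_0$.*

Section 2 proves a formula for the entries of $v_a$ and deduces Theorem 1.1. Section 3 deduces Theorem 1.2 from the same formula. Section 4 compares the results with earlier work.

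## 2 Proof of Theorem 1.1

The proof follows the steps of Algorithm 1, from the matrix to its eigenvectors and then to the clustering.

The letters $c,C$ denote positive constants that may depend on the fixed parameters, and $|\cdot|$ is the Euclidean norm. "With high probability" means with probability $1-o(1)$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all fixed $\delta,D>0$ we have $P(|X|>n^\delta Y)\le n^{-D}$ for large $n$, uniformly in all indices. Such bounds survive a union over polynomially many events.

Besides the inequalities of Hoeffding, Bernstein and McDiarmid [6], we use three standard facts. In the first two, $X$ has independent, centered, uniformly bounded coordinates.

* **Talagrand's inequality** [6]. If $F$ is convex and $\ell$-Lipschitz, then $P(|F(X)-EF(X)|>t)\le Ce^{-ct^2/\ell^2}$.
* **The Hanson–Wright inequality** [13]. For a fixed matrix $M$, we have $X^TMX-EX^TMX\prec\|M\|_F$.
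* **Quantile coupling** [11]. A standardized Binomial$(N,p)$ variable $g$ can be coupled to a standard normal $\hat g$ so that $|g-\hat g|\le C(1+g^2)/\sqrt N$ whenever $|g|\le c\sqrt N$. In particular, every fixed moment of $\sqrt N(g-\hat g)$ is bounded.

### 2.1 Decomposing the matrix and locating its eigenvalues

In this subsection and the next, the cliques are fixed, $m\ge2$, and
$$0<\varepsilon\le\tfrac14,\qquad k\ge n^{1/2+\varepsilon},\qquad k/2\le k_j\le2k\quad(1\le j\le m).\tag{1}$$
It follows that $m\le2kn^{-2\varepsilon}$ and $k^{-1/2}\le n^{-\varepsilon}$. Put
$$\sigma=\sqrt{p(1-p)},\qquad u_j=\mathbf 1_{S_j}/\sqrt{k_j},\qquad\kappa_j=k_j(q-p)/\sigma.$$
The matrix $H=(B-(1-q)I)/\sigma$ has the same eigenvectors as $B$, and
$$H=W+UKU^T,\qquad U=(u_1,\dots,u_m),\qquad K=\operatorname{diag}(\kappa_j).$$
Here $W$ is symmetric with zero diagonal. Its entries above the diagonal are independent, centered and bounded, and they have variance 1 except inside the cliques. For a suitable $C_0$, the standard bound $\|W\|\le C_0\sqrt n$ fails with exponentially small probability.

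On the interval $\Lambda=[\kappa_m/2,2\kappa_1]$, define
$$\psi(\lambda)=\lambda-E\big[\operatorname{tr}(\lambda-W)^{-1};\ \|W\|\le C_0\sqrt n\big].$$
Then $\psi(\lambda)=\lambda+O(n/k)$ and $1\le\psi'\le2$.

Let $T$ be the empty set, one clique, or one vertex of $S_0$. A prime on a matrix will mean that $T$ has been deleted from the graph.

**Lemma 2.1** *We have $\displaystyle\sup_{\lambda\in\Lambda}\big\|U'^T(\lambda-W')^{-1}U'-\psi(\lambda)^{-1}I\big\|\prec\sqrt m/k^2$.*

**Proof:** By a net of spacing $n^{-10}$, it is enough to treat one $\lambda$. Write $G=(\lambda-W')^{-1}$, and take expectations on the event $\|W'\|\le C_0\sqrt n$.

On this convex set of matrices, $z^TGz$ is a convex function of $W'$ for each unit vector $z$, with Lipschitz constant $C/k^2$. It extends to all symmetric matrices with both properties intact. Talagrand's inequality and a $1/4$-net of at most $9^m$ unit vectors give
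$$\|U'^T(G-EG)U'\|\prec\sqrt m/k^2.$$
The same inequality applies to the trace. Deleting $T$ changes the trace by $O(1)$, by interlacing, so
$$\operatorname{tr}G=\lambda-\psi(\lambda)+O_\prec(1).\tag{2}$$

It remains to calculate $EG$. Delete one more vertex $x$, let $G^\circ$ be the resulting resolvent, and let $X_x$ be the deleted column. Then $1/G_{xx}=\lambda-X_x^TG^\circ X_x$. We have $\|G^\circ\|\le C/k$ and $\|G^\circ\|_F\le1$, and at most $2k$ entries of $X_x$ have variance different from 1. Hanson–Wright and (2) give
$$EG_{xx}=\psi(\lambda)^{-1}+O_\prec(k^{-2}).$$

For $x\ne y$, delete both vertices instead. Then
$$G_{xy}=\frac{N}{D_xD_y-N^2},\qquad N=W_{xy}+X_x^TG^\circ X_y,\qquad D_x=\lambda-X_x^TG^\circ X_x.$$
Condition on the remaining matrix, whose norm we may take to be at most $C_0\sqrt n$. Then $D_x,D_y\asymp k$ and $N=o(k)$ deterministically, while $N\prec1$. Hence $G_{xy}=N/(D_xD_y)+O_\prec(k^{-4})$.

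Put $\phi_x=D_x^{-1}-ED_x^{-1}$, so that $\phi_x\prec k^{-2}$. Since $E[N\mid X_x]=E[N\mid X_y]=0$,
$$E\frac N{D_xD_y}=E[N\phi_x\phi_y]\prec k^{-4}.$$
Therefore $\|EG-\psi(\lambda)^{-1}I\|\prec k^{-2}+nk^{-4}\le2k^{-2}$. ∎

Match the leading eigenvalues of $H'$ with the undeleted cliques in decreasing order, and let $(\lambda'_b,v'_b)$ be the eigenpair matched with $S_b$. By Weyl's inequality, $\lambda'_b=\kappa_b+O(\sqrt n)$, and all other eigenvalues lie in $[-C_0\sqrt n,C_0\sqrt n]$.

Call an index $a$ *isolated* if
$$|k_a-k_j|\ge n^\varepsilon\sqrt m\quad\text{for all }j\ne a.$$

**Lemma 2.2** *For each undeleted clique, $\psi(\lambda'_b)=\kappa_b+O_\prec(\sqrt m)$. If $a$ is isolated and undeleted, then $|v'_a-u_a|\prec n^{-\varepsilon}$ for a suitable choice of sign.*

**Proof:** Let $M(\lambda)=K'^{-1}-U'^T(\lambda-W')^{-1}U'$. The matrices $\lambda-H'$ and $M(\lambda)$ are the two Schur complements of
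$$\begin{pmatrix}\lambda-W'&U'\\U'^T&K'^{-1}\end{pmatrix},$$
whose diagonal blocks are positive definite. They therefore have the same number of negative eigenvalues and the same number of zero eigenvalues.

If $\lambda'_b$ is the $i$-th largest eigenvalue of $H'$, it follows that the $i$-th smallest eigenvalue of $M(\lambda'_b)$ is zero. Lemma 2.1 and Weyl's inequality give $\kappa_b^{-1}-\psi(\lambda'_b)^{-1}\prec\sqrt m/k^2$, which is the first statement.

Now let $\beta=U'^Tv'_a$. The eigenvector equation gives $M(\lambda'_a)K'\beta=0$, and so $|(\kappa_a-K')\beta|\prec\sqrt m$. Since $a$ is isolated, the coordinates of $\beta$ other than $\beta_a$ have total norm $O_\prec(n^{-\varepsilon})$. The part of $v'_a$ orthogonal to the columns of $U'$ has norm at most $\|W'\|/\lambda'_a\le Cn^{-\varepsilon}$. ∎

### 2.2 Reading an eigenvector outside its own clique

Let $g_x(a)=(Wu_a)(x)$. For $x\notin S_a$, this is the standardized number of neighbors of $x$ in $S_a$. For $j\ge1$, put
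$$\Gamma_j(a)=k_j^{-1/2}\sum_{x\in S_j}g_x(a),$$
and let $\bar v_a(j)$ be the average of $v_a$ over $S_j$. Set $\bar v_a(0)=0$. Hoeffding's inequality gives $g_x(a)\prec1$ and $\Gamma_j(a)\prec1$.

**Theorem 2.3** *Assume (1), let $a$ be isolated, and choose the sign of $v_a$ as in Lemma 2.2. Then*
$$\kappa_a\big(v_a(x)-\bar v_a(j)\big)=g_x(a)+O_\prec(n^{-\varepsilon})\qquad(0\le j\le m,\ x\in S_j),\tag{3}$$
$$\kappa_a\bar v_a(j)=\frac{k_a}{k_a-k_j}\cdot\frac{\Gamma_j(a)+O_\prec(n^{-\varepsilon})}{\sqrt{k_j}}\qquad(j\ne0,a).\tag{4}$$

**Proof:** Let $\lambda$ be the eigenvalue of $H$ belonging to $v=v_a$. Take $T=S_j$ with $j\ge1$, and write
$$u=u_j,\qquad X=W_{T^c,T},\qquad Z=W_{T,T}.$$
The matrices $H',X,Z$ are independent, and all entries of $X$ have variance 1.

Let $w=v'_a$ if $j\ne a$, and let $w=0$ if $j=a$. Let $R$ be the spectral sum for $(\lambda-H')^{-1}$, with the term belonging to $w$ left out if there is one. Eliminating the coordinates outside $T$ from $Hv=\lambda v$ gives the exact equation
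$$(h-\kappa_juu^T-Z-\Phi)\,v_T=\omega X^Tw,\tag{5}$$
where
$$h=\lambda-\operatorname{tr}R,\qquad\Phi=X^TRX-(\operatorname{tr}R)I,\qquad\omega=\langle w,v\rangle.$$

*Estimating the coefficients.* By Lemma 2.2, the leading eigenvalues that occur in $R$ are at distance at least $cn^\varepsilon\sqrt m$ from $\lambda$. The remaining eigenvalues are at distance at least $ck$. Hence $\|R\|_F\le Cn^{-\varepsilon}$.

The leading eigenvalues contribute $O(\sqrt m)$ to $\operatorname{tr}R$. The remaining ones contribute $\operatorname{tr}(\lambda-W)^{-1}+O(1)$. Indeed, $H'\oplus0$ and $W$ differ by a matrix of rank $O(k)$, and the function $t\mapsto\mathbf 1_{|t|\le C_0\sqrt n}/(\lambda-t)$ has total variation $O(1/k)$. By (2) and Lemma 2.2,
$$h=\kappa_a+O_\prec(\sqrt m).$$

Given $H'$, Hanson–Wright shows that each entry of $\Phi$, each entry of $\Phi u$, and the number $u^T\Phi u$ are $O_\prec(n^{-\varepsilon})$. Although $\lambda$ depends on $X$, we can apply the inequality on a fine net of all points of $\Lambda$ at distance at least $cn^\varepsilon\sqrt m$ from the poles of $R$.

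Thus the rows of $\Phi$ and the vector $\Phi u$ have norm $O_\prec(\sqrt k\,n^{-\varepsilon})$, and $\|\Phi\|\prec kn^{-\varepsilon}$. Also $\|Z\|\prec\sqrt k$. The entries of $X^Tw$ and $Zu$, and their inner products with $u$, are $O_\prec(1)$.

*The part orthogonal to $u$.* Let $Q=I-uu^T$, and write $v_T=\beta u+f$ with $f=Qv_T$. Applying $Q$ to (5) gives
$$f=f_0+h^{-1}Q(\beta\Phi u+\Phi f+Zf),\qquad f_0=h^{-1}Q(\omega X^Tw+\beta Zu).$$
The bounds above imply $|f|\prec k^{-1/2}$ and $|f-f_0|\prec k^{-1/2}n^{-\varepsilon}$.

By independence, the entries of $ZX^Tw$ are $O_\prec(\sqrt k)$. The same holds for $Z^2u$, because
$$(Z^2u)(x)=k_j^{-1/2}\sum_yZ_{xy}^2+\sum_yZ_{xy}\Big(k_j^{-1/2}\sum_{z\ne x}Z_{yz}\Big),$$
and for $y\neq x$ the bracket is $O_\prec(1)$ and independent of row $x$. So $\|Zf_0\|_\infty\prec k^{-1/2}$, and all entries of $Zf$ and $\Phi f$ are $O_\prec(n^{-\varepsilon})$. Since $Q$ at most doubles the maximum norm,
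$$hf(x)=\omega(X^Tw)(x)+\beta(Zu)(x)+O_\prec(n^{-\varepsilon}).\tag{6}$$

If $j=a$, then $w=0$, $\beta=1+O_\prec(n^{-\varepsilon})$ and $(Zu)(x)=g_x(a)$, which proves (3).

If $j\ne a$, then Lemma 2.2 shows that $\beta$, $\omega-1$ and $|w-u_a|$ are $O_\prec(n^{-\varepsilon})$. Since $w$ is independent of $X$,
$$(X^Tw)(x)=g_x(a)+O_\prec(n^{-\varepsilon}),\qquad u^TX^Tw=\Gamma_j(a)+O_\prec(n^{-\varepsilon}).$$
Again (6) proves (3).

*The part along $u$.* Let $j\ne a$. We have $u^T\Phi f\prec n^{-\varepsilon}$ and $u^TZ(f-f_0)\prec n^{-\varepsilon}$. By the independence of $Z$ and $X^Tw$,
$$u^TZf_0=h^{-1}\big(\omega\langle QZu,X^Tw\rangle+\beta|QZu|^2\big)=O_\prec(k^{-1/2})+\beta\,O_\prec(1).$$
The inner product of (5) with $u$ is therefore
$$\big(\kappa_a-\kappa_j+O_\prec(\sqrt m)\big)\beta=\Gamma_j(a)+O_\prec(n^{-\varepsilon}).$$
Since $a$ is isolated and $\bar v_a(j)=\beta/\sqrt{k_j}$, this proves (4).

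Finally, for $x\in S_0$, take $T=\{x\}$ and $w=v'_a$. Equation (5) becomes $(h-\Phi)v(x)=\omega X^Tw$, and the same estimates give (3). ∎

### 2.3 Examining the sizes of the cliques

For the rest of Section 2, the cliques are random as in Theorem 1.1. Put
$$k=\frac nm,\qquad L=\ln m,\qquad\rho=\frac{1-\alpha}\alpha>1,\qquad\zeta_j=\frac{k_j-k}{\sqrt{2kL}}.$$
Then $k=m^{\rho+o(1)}$. The threshold in Theorem 1.1 is $(1+o(1))t_*L^2$, where
$$t_*=8\max_{0\le y\le1}(1+y)^2(\rho+2-2y^2).\tag{7}$$

**Lemma 2.4** *With high probability:*

*(i) for each fixed $y\in[0,1)$, the numbers of $j$ with $\zeta_j\ge y$ and with $\zeta_j\le-y$ are both $m^{1-y^2+o(1)}$;*

*(ii) $\max_j|\zeta_j|\le1+o(1)$ and $\zeta_{d+1}\ge1-o(1)$;*

*(iii) $k_a-k_{a+1}\ge\sqrt k\,n^{-o(1)}$ for all $a\le d$.*

**Proof:** Before sorting, each size is Binomial$(n,1/m)$. By Stirling's formula, a value with $|\zeta|\le2$ has probability $k^{-1/2}m^{-\zeta^2+o(1)}$. Each tail beyond $y\in[0,2)$ has probability $m^{-y^2+o(1)}$.

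Tail events on the same side are negatively correlated for different cliques, so Chebyshev's inequality gives (i). A union bound and (i) give (ii).

The estimate for a single value is unchanged after conditioning on one other size with $|\zeta|\le2$. Fix a small $\delta>0$, and count pairs of cliques whose $\zeta$ values lie in $[1-\delta,2]$ and whose sizes differ by at most $\sqrt k\,m^{-5\delta}$. The expected count is at most
$$m^{2-2(1-\delta)^2-5\delta+o(1)}=o(1).$$
This proves (iii). ∎

Condition on cliques with these properties. Then (1) holds with $\varepsilon=(1-2\alpha)/4$. Since $\sqrt{k/m}\ge n^{2\varepsilon}$, every $a\le d$ is isolated.

For $a\le d<j$, define
$$s_{aj}=\frac k{(k_a-k_j)^2}=\frac1{2L(\zeta_a-\zeta_j)^2},\qquad y_j=\min\{1,\max\{0,-\zeta_j\}\}.$$
By Lemma 2.4, with a uniform $o(1)$,
$$n^{o(1)}\ge s_{aj}\ge s_j:=\frac{1-o(1)}{2L(1+y_j)^2}\ge\frac1{9L}.\tag{8}$$
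Cutting $[0,1]$ into short intervals and using (i) also gives, for each fixed $b>0$,
$$\sum_{j>d}m^{-b/(1+y_j)^2}\le m^{\max_{0\le y\le1}\{1-y^2-b/(1+y)^2\}+o(1)}.\tag{9}$$

### 2.4 Comparing the points with a Gaussian mixture

Rescale the points of Step 2 to
$$Y_x=\frac{k(q-p)}\sigma\,(v_1(x),\dots,v_d(x)),$$
and let $\mu_j$ be their centroid over $S_j$. Neither this scaling nor the signs of the eigenvectors affect the clustering.

**Lemma 2.5** *There are mutually independent vectors*
$$\nu_j\sim N\big(0,\operatorname{diag}(s_{1j},\dots,s_{dj})\big),\qquad\xi_x\sim N(0,I_d)\qquad(j>d,\ x\in S_j)$$
*with the following properties. Put $\xi_x=(g_x(a))_{a\le d}$ for $x$ in the first $d$ cliques. Then, with high probability:*

*(i) $|Y_x-\mu_j-\xi_x|\le n^{-c}$ and $|\xi_x|\le R_0:=\sqrt d\ln n$ for all $j$ and $x\in S_j$;*

*(ii) $|\mu_j-\nu_j|\le n^{-c}$ and $|\nu_j|\le n^{o(1)}$ for all $j>d$;*

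*(iii) $|\mu_j-\mu_l|\ge c\sqrt k$ whenever $j\le d$ and $l\ne j$.*

**Proof:** For $x$ outside the first $d$ cliques and $a\le d$, the variables $g_x(a)$ are independent standardized binomials. Couple each one separately to a standard normal $\hat g_x(a)$, and put $\hat\Gamma_j=k_j^{-1/2}\sum_{x\in S_j}\hat g_x$. The coupling errors are independent and centered, so both $g_x-\hat g_x$ and $\Gamma_j-\hat\Gamma_j$ are $O_\prec(k^{-1/2})$.

Take further independent standard normal vectors $\tilde\Gamma_j$, and define
$$\nu_j(a)=\sqrt{s_{aj}}\,\hat\Gamma_j(a),\qquad\xi_x=\hat g_x-k_j^{-1/2}(\hat\Gamma_j-\tilde\Gamma_j).$$
The mean of a Gaussian sample is independent of the deviations from it, so these vectors have the stated joint law.

Statements (i) and (ii) follow from Theorem 2.3, (8), and $k_j/k=1+O(\sqrt{L/k})$. For (iii), the $j$-th coordinate of $\mu_j$ has order $\sqrt k$ by Lemma 2.2. The $j$-th coordinate of $\mu_l$ is at most $n^{o(1)}$ in absolute value, by (4) and Lemma 2.4(iii). ∎

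### 2.5 Clustering above the threshold

Assume that $d\ge d_0=\lceil tL^2\rceil$, where $t=(1+\eta)t_*$. For $x\in S_j$ and $z\in\mathbb R^d$, let
$$\Delta_z(x)=|Y_x-z|^2-|Y_x-\mu_j|^2=|z-\mu_j|^2-2\langle Y_x-\mu_j,z-\mu_j\rangle.$$
Put $\tau=1/\sigma^2$.

**Lemma 2.6** *With high probability:*

*(i) $\Delta_{\mu_l}(x)\ge\tau+1$ whenever $x\notin S_l$;*

*(ii) for every $z\in\mathbb R^d$, the sum $\sum_{j>d}e^{-|z-\nu_j|^2/8}$ is at most $n^{-c}$ once its largest term is removed.*

**Proof of (i):** Let $x\in S_j$. By Lemma 2.5, it is enough to show that $|e|^2-2\langle\xi_x,e\rangle>\tau+2$ when $j,l>d$ and $e=\nu_l-\nu_j$. By Markov's inequality and (8), this fails with probability at most
$$C\,Ee^{-|e|^2/8}\le C\Big(1+\frac{s_j+s_l}4\Big)^{-d_0/2}=m^{o(1)}e^{-d_0(s_j+s_l)/8}.$$
The sum over $x$ and $l$ is at most
$$k\,m^{o(1)}\Big(\sum_{j>d}m^{-t/(16(1+y_j)^2)}\Big)^2.$$
By (7), we have $t/(16(1+y)^2)\ge(1+\eta)(\rho/2+1-y^2)$ on $[0,1]$. So (9) bounds this expression by $m^{-\eta\rho+o(1)}$.

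**Proof of (ii):** Order the terms as $b_1\ge b_2\ge\cdots$. A chi-squared tail bound and (8) show that $|\nu_j-\nu_l|^2\ge cL$ for all pairs, with high probability. Hence $b_2\le n^{-c}$ for every $z$.

For a triple $J$ of indices, let $\bar\nu_J$ be the mean of its three vectors. The third elementary symmetric function of the terms satisfies
$$e_3(b)\le\sum_{|J|=3}\exp\Big(-\frac18\sum_{j\in J}|\nu_j-\bar\nu_J|^2\Big),$$
and the right side does not depend on $z$.

Let $P$ be the projection of $\mathbb R^3$ orthogonal to $(1,1,1)$. If $g$ is a centered normal vector with diagonal covariance $\Sigma$, then
$$Ee^{-|Pg|^2/8}=\det(I+P\Sigma P/4)^{-1/2}\le\big(1+\tfrac16\operatorname{tr}\Sigma\big)^{-1/2}.$$
Applying this in each of the first $d_0$ coordinates bounds the expected sum over triples by
$$m^{o(1)}\Big(\sum_{j>d}m^{-t/(24(1+y_j)^2)}\Big)^3.$$
Taking $y=1/2$ in (7) shows that $t>45$. Also $\max_y(1-y^2)(1+y)^2=27/16<45/24$. So (9) and Markov's inequality give $\sup_ze_3(b)\le n^{-c}$ with high probability.

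Finally, $b_*=\sum_{i\ge2}b_i$ satisfies $b_*^3\le6e_3(b)+3b_2b_*^2$. This proves (ii) with a smaller $c$. ∎

The next theorem supplies a dual certificate, of the kind used for clustering linear programs in [3]. Define
$$F(z)=\sum_{j=1}^m\sum_{x\in S_j}\Big(\frac{\tau k}{k_j}-\Delta_z(x)\Big)_+.$$

**Theorem 2.7** *With high probability, $F(z)\le\tau k$ for all $z$, with equality only at $\mu_1,\dots,\mu_m$.*

**Proof:** Let $r=n^{-\delta}$, where $\delta>0$ is a sufficiently small constant.

*Proof when $|z-\mu_j|\le r$ for some $j$.* By Lemma 2.5, $\Delta_z(x)=o(1)$ for $x\in S_j$, so all these terms are positive. Lemmas 2.5 and 2.6(i) show that all other terms are zero. Since $\mu_j$ is a centroid, $F(z)=\tau k-k_j|z-\mu_j|^2$.

*Proof when $|z-\mu_j|>r$ for all $j$.* Only cliques with $|z-\mu_j|\le3R_0$ contribute. For a suitable $\tau'=\tau+n^{-c}$, the contribution of $S_j$ is at most $F_j(z-\mu_j)$, where
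$$F_j(e)=\sum_{x\in S_j}\big(\tau'-|e|^2+2\langle\xi_x,e\rangle\big)_+.$$

For fixed $e$, we have $E\exp\langle\xi_x,e\rangle\le\exp(\tau|e|^2/8)$. This follows from Hoeffding's lemma when $j\le d$, and from $\tau\ge4$ when $j>d$. Using $(\tau'-s)_+\le\tau'\exp(-s/\tau')$, we obtain
$$EF_j(e)\le k_j\tau'\exp\big(-|e|^2/(2\tau')\big).\tag{10}$$
When $j>d$, the inequality $(\tau'-s)_+\le C\exp(-s/4)$ also gives
$$EF_j(e)\le Ck\exp(-|e|^2/8).\tag{11}$$

*Claim:* With high probability, for all $j$ and all $|e|\le3R_0$,
$$F_j(e)\le EF_j(e)+n^{o(1)}\times\begin{cases}\sqrt{EF_j(e)}+1,&j>d,\\ \sqrt k,&j\le d.\end{cases}$$

It is enough to check this on a net of spacing $n^{-2}$, which has $\exp((\ln n)^{O(1)})$ points. For $j>d$, replace each term with $|\xi_x|>R_0$ by zero. The terms are then independent and lie in $[0,CR_0^2]$, so Bernstein's inequality applies. For $j\le d$, the sum depends on $O(dk^2)$ edges, each of which changes it by $O(R_0/\sqrt k)$, so McDiarmid's inequality applies. This proves the claim.

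If one of the first $d$ cliques contributes, it is the only one by Lemma 2.5(iii), and we use (10). Otherwise, we use (10) for the clique whose $\nu_j$ is nearest to $z$, and (11) with Lemma 2.6(ii) for the rest. In both cases the expectations sum to at most $\tau k(1-cr^2+n^{-c})$.

By Cauchy–Schwarz, the errors in the claim sum to at most $n^{o(1)}(\sqrt{mk}+m)\le kn^{-\varepsilon}$. For small $\delta$, the term $cr^2$ dominates, and $F(z)<\tau k$. ∎

**Proof of Theorem 1.1(a):** Consider any partition $Q_1,\dots,Q_m$ with centroids $z_1,\dots,z_m$, and let $j(x)$ be the index of the clique containing $x$. The cost of this partition, minus the cost of the planted one, is
$$\sum_i\sum_{x\in Q_i}\Delta_{z_i}(x)=m\tau k-\sum_i\sum_{x\in Q_i}\Big(\frac{\tau k}{k_{j(x)}}-\Delta_{z_i}(x)\Big)\ge m\tau k-\sum_iF(z_i)\ge0.$$
If the difference is zero, then each $z_i$ equals some $\mu_j$. At that point the bracket is positive on $S_j$ and negative elsewhere, so equality forces $Q_i=S_j$. ∎

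**Proof of Theorem 1.1(c):** Bernstein's inequality gives, with high probability,
$$|\xi_x-\xi_{x'}|^2\le2d+C\sqrt{d\ln n}$$
for all pairs in the same clique $S_j$. When $j\le d$, we treat coordinate $j$ separately; it contributes only $O(\ln n)$.

If $x\in S_j$ and $x'\in S_l$ for distinct $j,l>d$, then $\nu_j+\xi_x-\nu_l-\xi_{x'}$ has independent normal coordinates of variance at least $2+2/(9L)$. With high probability, its squared norm is at least
$$2d+\frac{2d}{9L}-C\sqrt{d\ln n}$$
for all such pairs. This exceeds the previous bound by more than 1 when $C_1$ is large. Lemma 2.5 transfers these bounds to the points $Y_x$, and its part (iii) covers the remaining pairs. ∎

### 2.6 Finding a misplaced vertex below the threshold

To prove Theorem 1.1(b), it is enough by Lemma 2.5 to find $j,l>d$ and $x\in S_j$ with
$$|\nu_l-\nu_j|^2-2\langle\xi_x,\nu_l-\nu_j\rangle\le-1/L.\tag{12}$$
Such an $x$ is strictly closer to $\mu_l$ than to $\mu_j$, so moving it to $S_l$ lowers the cost in Step 3.

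**Proof when $d\le L^2$:** Take the two smallest cliques $S_j,S_l$, and put $D=|\nu_l-\nu_j|$. Each coordinate of $\nu_l-\nu_j$ has variance $(1+o(1))/(4L)$. Hence $1/L\le D\le\sqrt L$ with high probability.

Given the $\nu$'s, each $x\in S_j$ independently satisfies $\langle\xi_x,\nu_l-\nu_j\rangle\ge D(D/2+1)$ with probability at least $m^{-1/8-o(1)}$. Since $k_j\ge m$, some $x$ does so with high probability, and (12) follows.

**Proof when $d>L^2$:** Fix $y\in(0,1)$ with $8(1+y)^2(\rho+2-2y^2)>(1-\eta/2)t_*$. Put
$$J=\{j:\zeta_j\le-y\},\qquad V=\frac{(1-\eta)t_*L}{2(1+y)^2}.$$
By Lemma 2.4(i),
$$k|J|^2e^{-V/4}\ge n^c.\tag{13}$$

For $j\in J$, the variances $s_{aj}$ have order $1/L$, and their sum lies between $L/9$ and $(1+o(1))V$. Bernstein's inequality shows that, with high probability, all distinct $j,l\in J$ satisfy
$$cL\le|\nu_j|^2\le(1+o(1))V,\qquad|\langle\nu_j,\nu_l\rangle|\le C\sqrt L.$$
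Condition on such vectors. For a small fixed $\delta>0$, put
$$b=(1+\delta)\sqrt V/2,\qquad N=\big\lfloor\min\{|J|/2,\ e^{(1-\delta)b^2/2}\}\big\rfloor.$$
Choose disjoint sets $J_1,J_2\subset J$ of size $N$. For $j\in J_1$, $x\in S_j$ and $l\in J_2$, define
$$E_{xl}=\{\langle\xi_x,\nu_j\rangle\le-b|\nu_j|,\ \ \langle\xi_x,\nu_l\rangle\ge b|\nu_l|\}.$$
On this event, the left side of (12) is at most
$$|\nu_j|(|\nu_j|-2b)+|\nu_l|(|\nu_l|-2b)+C\sqrt L\le-cL.$$

The directions of the $\nu$'s have inner products $o(1)$. The Gaussian density therefore gives, uniformly,
$$P(E_{xl})=e^{-(1+o(1))b^2},\qquad P(E_{xl}\cap E_{xl'})=e^{-(3/2+o(1))b^2}\quad(l\ne l').$$
By Bonferroni's inequality and the choice of $N$, the union over $l$ has probability at least $Ne^{-(1+o(1))b^2}$.

These unions are independent for different $x$, and their probabilities sum to at least $kN^2e^{-(1+o(1))b^2}$. For small $\delta$, this tends to infinity. If $N=\lfloor|J|/2\rfloor$, that follows from (13). Otherwise the expression equals $ke^{-(\delta+o(1))b^2}$, and $b^2=O(L)$. So some $E_{xl}$ occurs with high probability. ∎

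## 3 Case with only one eigenvector

We now prove Theorem 1.2. After decreasing $\varepsilon$, Theorem 2.3 applies with $k=k_1$ and $a=1$. Let $\ell_j=\kappa_1\bar v_1(j)$. With high probability,
$$\kappa_1v_1(x)=\ell_j+g_x(1)+o(1)\qquad(x\in S_j),$$
where $\ell_0=0$, $\ell_1\asymp\sqrt{k_1}$, and
$$\ell_j=A_j\big(\Gamma_j(1)+o(1)\big),\qquad A_j=\frac{k_1}{(k_1-k_j)\sqrt{k_j}}\qquad(j\ge2).$$
The variables $\Gamma_2(1),\dots,\Gamma_m(1)$ are independent and asymptotically standard normal.

**Proof of (a):** Hoeffding's inequality gives $\max_x|g_x(1)|\le\sqrt{\ln n}/\sigma$ with high probability. Since $\lambda_1(B)=(1+o(1))\sigma\kappa_1$, entries of $v_1$ in one set $S_j$ differ by at most $(2+o(1))\sqrt{\ln n}/\lambda_1(B)$. So Algorithm 2 cuts none of these sets.

By hypothesis, $\sqrt{\ln n}\ll A_j\ll\sqrt{k_1}$. A normal law has no atoms, so $|\ell_j|/A_j$ and $|\ell_i-\ell_j|/\max(A_i,A_j)$ are bounded away from zero in probability, for distinct $i,j\ge2$. Hence every difference between two of $\ell_0,\dots,\ell_m$, divided by $\sqrt{\ln n}$, tends to infinity in absolute value in probability. The algorithm therefore cuts between every two sets. ∎

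**Proof of (b):** Now $\ell_m/\sqrt{\ln n}\to0$ in probability. On $S_m\cup S_0$, the $g_x(1)$ are independent standardized binomials. Each exceeds $\sqrt{\ln k_1}$ with probability $k_1^{-1/2+o(1)}$, and the same holds for $-g_x(1)$. With high probability, $v_1$ therefore takes both signs on $S_m$ and both signs on $S_0$, so no cut separates them. ∎

## 4 Conclusion

The method of [14] spends one eigenvector on each clique. For the random partitions considered here, the closest exact recovery result we know is that of Mao and Zhang [10], which uses all $m=\lfloor n^\alpha\rfloor$ leading eigenvectors of the ordinary adjacency matrix. Theorem 1.1 shows that $(1+o(1))\gamma(\alpha)\ln^2n$ eigenvectors of the signed matrix suffice, with no clean-up step, and that this constant is the best possible for least-squares clustering.

The ingredients have the following predecessors.

1. The factor $1/(k_a-k_j)$ is that of classical first-order perturbation theory. Bloemendal, Knowles, Yau and Yin [5] studied the related bias of eigenvectors toward other spike directions, for covariance models with boundedly many spikes.
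2. The term $g_x(a)$ in (3) corresponds to the linear approximation of Abbe, Fan, Wang and Zhong [1], who also leave out part of the matrix to gain independence.
3. Bhardwaj and Vu [4] applied entrywise perturbation bounds to several hidden cliques.

What is added here is the entrywise formula (3)–(4) for polynomially many cliques with size gaps far below $\sqrt n$, and its use as a source of information about the other cliques.

The results have limits. They assume fixed $p$ and cliques of size at least of order $n^{1/2+\varepsilon}$, whereas [14] allows sparse graphs and cliques of size $C\sqrt{np}$. Theorem 1.1(b) rules out methods whose output places every vertex with its nearest centroid, but not every possible use of the eigenvectors. The results are also asymptotic: $\gamma(\alpha)\ln^2n$ is smaller than $n^\alpha$ only for very large $n$, and no simulations were run.

Some questions left open are:

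1. Can a polynomial time method that sees only the $d$ eigenvectors reach the threshold $\gamma(\alpha)\ln^2n$?
2. How does the threshold change for sparse graphs, or for cliques of size $C\sqrt n$?
3. What is the threshold for the ordinary adjacency matrix, or for the normalized Laplacian?
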